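# The limits of flexible sparsity regularization: Bad bases and sharp convexity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In flexible sparsity regularization, every coefficient of the unknown has a penalty function of its own. We ask whether this freedom secures convergence for solutions that are compressible but not summable. For every bounded injective operator with non-closed range on a separable Hilbert space, we construct an orthonormal basis and a random solution whose coefficients lie in every $\ell^r$, $r>1$. For each concave flexible penalty, the sparse Tikhonov minimizers then diverge almost surely as the regularization parameter tends to zero. For penalties that are concave in $|u_k|^q$, we find two sharp thresholds for recovery by sparse minimizers, in the worst case over injective operators. A penalty adapted to one given solution can recover it if and only if $q\ge1$. A penalty adapted to the operator alone can recover all of $\ell^2$ if and only if $q\ge2$.

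## 1. Introduction

This paper asks which solutions of an ill-posed equation $Au=y$ can be recovered with a sparsity promoting penalty. The theory of $\ell^p$ penalties was developed in [5, 9] for $1\le p\le2$, and nonconvex penalties are treated in [8]. Lorenz and Resmerita [14] let the exponent vary with the coefficient. Ghilli, Lorenz and Resmerita [7] then studied general flexible penalties
$$\phi(u)=\sum_k\phi_k(|u_k|).$$
They obtain existence, sparsity and convergence of the minimizers. They leave open how the functions $\phi_k$ should be chosen or learned.

The usual convergence proof compares a minimizer with the true solution $u^\dagger$. It therefore needs $\phi(u^\dagger)<\infty$, which under the assumptions of [7] forces $u^\dagger\in\ell^1$. The case $\phi(u^\dagger)=\infty$ is known as oversmoothing. Positive results are available in Hilbert scales [16, 10], for $\ell^1$ and other Banach space penalties [6, 15, 3], and for nonconvex $\ell^p$ penalties [17]. They rest on conditions that link the operator to the penalty, such as diagonality or two-sided norm estimates. One might hope to dispense with such conditions by adapting a flexible penalty to the operator.

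We determine how much convexity this takes. Let $\mathcal C_q$ be the class of penalties with $\phi_k(t)=\psi_k(t^q)$ and $\psi_k$ concave. The classes $\mathcal C_1$ and $\mathcal C_2$ underlie the reweighted $\ell^1$ scheme and the reweighted quadratic scheme of [7], respectively. The table shows whether, for every bounded injective $A$, some penalty in $\mathcal C_q$ achieves recovery by sparse minimizers.

| | One given $u^\dagger\in\ell^2$, penalty adapted to $A$ and $u^\dagger$ | All $u^\dagger\in\ell^2$, penalty adapted to $A$ |
|---|---|---|
| $q<1$ | no (Theorem 3.1) | no (Theorem 3.1) |
| $1\le q<2$ | yes (Theorem 5.3) | no (Theorem 4.1) |
| $q\ge2$ | yes (Theorem 5.3) | yes (Theorem 5.3) |

Our main result, Theorem 3.1, concerns concave penalties. Every injective ill-posed linear problem has an orthonormal basis and a prior for which the sparse minimizers of every concave penalty diverge almost surely. The solutions drawn from this prior lie in every $\ell^r$ with $r>1$ and can be as smooth as we wish. With probability close to one, the reconstruction is hardly better than the zero vector, even with the best regularization parameter. The bound is uniform over all concave penalties, so it applies to learned ones.

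Several earlier negative results are related. Seidman [18] gave an operator for which least squares projection diverges along a given sequence of subspaces; see [12] for a survey. Lorenz [13] showed that the $\ell^0$ penalty may fail to regularize. Both examples defeat one particular method. Closest in spirit is the work of Zhang, Wainwright and Jordan [19]. They construct a finite design matrix for which every coordinate-separable penalty has some local minimizer with a slow prediction rate. Celentano and Montanari [2] prove a barrier for convex penalties with Gaussian designs. Here, too, the penalty is chosen after the operator. Our conclusion, however, is the loss of convergence itself, it covers global minimizers of nonconvex functionals, and Theorem 3.1 holds whatever the degree of ill-posedness.

Section 2 fixes the setting. Section 3 treats concave penalties, and Section 4 treats penalties of subquadratic growth. Section 5 contains the matching convergence results.

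## 2. Flexible penalties and a notion of failure

All spaces are real. Let $A:\ell^2\to Y$ be bounded and injective, with $Y$ a Hilbert space. A *flexible penalty* is a functional $\phi(u)=\sum_k\phi_k(|u_k|)$, where each $\phi_k:[0,\infty)\to[0,\infty)$ is nondecreasing and $\phi_k(0)=0$. We consider
$$T_\alpha(u)=\tfrac12\|Au-y\|^2+\alpha\phi(u),\qquad u\in\ell^2,\quad\alpha>0 .$$
Minimizers are global unless stated otherwise. Local minimizers refer to the $\ell^2$ norm and have a finite value. A vector is *sparse* if it has finite support. We write $e_k$ for the unit vectors and $P_N$ for the projection onto the first $N$ coordinates.

**Definition 2.1.** For $q>0$, a flexible penalty belongs to $\mathcal C_q$ if $\phi_k(t)=\psi_k(t^q)$ with concave functions $\psi_k$.

These classes increase with $q$, and every $\phi\in\mathcal C_q$ satisfies
$$\phi_k(\lambda t)\le\lambda^q\phi_k(t)\qquad(\lambda\ge1,\ t\ge0).\tag{2.1}$$
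The functions $w_kt^{p_k}$ and $w_k\log(1+t^{p_k})$ with $0<p_k\le q$ and arbitrary weights $w_k\ge0$ give penalties in $\mathcal C_q$. The class $\mathcal C_1$ consists of all concave flexible penalties. It contains SCAD, MCP and Examples (1)–(4) of [7, Section 2].

Under assumptions (A1)–(A3) of [7], minimizers exist and are sparse. Our negative results do not need these assumptions.

**Definition 2.2.** A set $\mathcal M\subset\ell^2$ *avoids* $u^\dagger$ if no sequence in $\mathcal M$ converges weakly to $u^\dagger$.

Exact data are admissible at every noise level. Hence, if the minimizers for $y=Au^\dagger$ and all $\alpha>0$ avoid $u^\dagger$, then no parameter choice rule gives convergence, whether a priori or a posteriori.

**Lemma 2.3.**

(a) *If $\phi_k(t)\ge ct$ on $[0,1]$ for some $c>0$ and all $k$, then every local minimizer of $T_\alpha$ is sparse. For $\phi\in\mathcal C_1$ it suffices that $\inf_k\phi_k(1)>0$.*

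(b) *Let $y=Au^\dagger$, let $\alpha_j\to0$, and let $u^j$ minimize $T_{\alpha_j}$. If $\{u^j\}$ avoids $u^\dagger$, then $\|u^j\|\to\infty$.*

*Proof.* (a) We argue as in [7, Proposition 2.4]. For large $k$, comparison with $u-u_ke_k$ gives
$$c\alpha|u_k|\le|u_k|\,\big|(A^*(y-Au))_k\big|+\tfrac12\|A\|^2u_k^2 .$$
Both $u$ and $A^*(y-Au)$ are null sequences, so $u_k=0$ for large $k$. Concavity gives $\phi_k(t)\ge t\phi_k(1)$ on $[0,1]$.

(b) For every sparse $v$ we have $\limsup_j\|Au^j-y\|\le\|Av-y\|$. Hence $Au^j\to y$. By injectivity, a bounded subsequence would converge weakly to $u^\dagger$. ∎

## 3. A bad basis for every ill-posed problem

Let $\Omega=[0,2\pi)^{\mathbb N}$ carry the product $\mathbb P$ of the uniform distributions.

**Theorem 3.1.** *Let $X$ be a separable Hilbert space, and let $K:X\to Y$ be an injective linear operator with non-closed range, scaled so that $\|K\|\le1$. Let $X_1$ be an infinite dimensional Banach space continuously embedded in $X$, and let $0<\varepsilon<1$. Then there are a unitary map $U:\ell^2\to X$ and a compact family $(u^\gamma)_{\gamma\in\Omega}$ in $\ell^2$ such that the following holds for $A=KU$.*

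(i) *We have $1\le\|u^\gamma\|\le1+\varepsilon$. The family $(u^\gamma)$ is bounded in each $\ell^r$, $r>1$, and $(Uu^\gamma)$ is bounded in $X_1$.*

(ii) *Let $\phi\in\mathcal C_1$. For almost every $\gamma$, the sparse minimizers for $y=Au^\gamma$ and all $\alpha>0$ avoid $u^\gamma$. In particular, their norms tend to infinity as $\alpha\to0$.*

(iii) *Let $\phi\in\mathcal C_1$ and $\xi\in Y$ with $\|\xi\|\le1$. Outside a set of probability at most $\varepsilon$, every sparse minimizer $u$ for $y=Au^\gamma+\xi$ and any $\alpha>0$ satisfies*
$$\|u-u^\gamma\|\ge1-\varepsilon .$$

(iv) *Let $0<q<1$. For every $\gamma$, the set of all sparse local minimizers for $y=Au^\gamma$, taken over all $\phi\in\mathcal C_q$ and all $\alpha>0$, avoids $u^\gamma$.*

The space $X_1$ prescribes smoothness. It may be a Sobolev space, or the range of $(K^*K)^s$ with its natural norm.

The idea is to spread the $n$-th component of $u^\gamma$ over a long block of coordinates. A bounded vector can reproduce this component only by using many coordinates of the block. On those coordinates there are directions that $A$ hardly sees. Minimality then forces the concave functions $\phi_k$ to be almost affine, with slopes close to a finite list. These slopes must balance the part of the residual that comes from the next component of $u^\gamma$. That component has a random direction, so it is unlikely to match the list.

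### 3.1. The construction

We split $\mathbb N$ into consecutive blocks $I_n$ of lengths $m_n\ge6$, to be fixed below. Numbering the indices of $I_n$ by $k=1,\dots,m_n$, we define vectors supported in $I_n$ by
$$c_{n,0}(k)=\frac1{\sqrt{m_n}},\qquad c_{n,i}(k)=\sqrt{\frac2{m_n}}\cos\frac{i\pi(k-\frac12)}{m_n}\quad(i=1,\dots,4).$$
They are orthonormal. Their linear combinations are the polynomials of degree at most four in $\cos(\pi(k-\frac12)/m_n)$. Hence their restrictions to any five indices are linearly independent.

For every six-element set $W\subset I_n$ we can therefore fix the following vectors supported in $W$:

- for $k\in W$, a vector $h^{W,k}$ that has $k$-th entry $1$ and is orthogonal to $c_{n,0},\dots,c_{n,4}$;
- for $i=1,2$, a vector $f^{W,i}$ that has inner product $1$ with $c_{n,i+2}$ and is orthogonal to the other four vectors.

Let $\Gamma_n\ge1$ bound all their norms, and put
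$$M_n=n+2,\qquad\tau_n=\frac1{m_n\Gamma_n},\qquad\nu_n=\binom{m_n}6\Big(\frac{2M_n}{\tau_n}+2\Big)^6,\qquad\Delta_n=\Big(\frac{\varepsilon2^{-n}}{\nu_n}\Big)^2 .$$
These numbers are known as soon as $m_n$ is.

Consecutive blocks are linked by the orthonormal vectors
$$v_{1,i}=c_{1,i},\qquad v_{n+1,i}=\sqrt{1-\frac1{m_{n+1}}}\;c_{n+1,i}+\frac{c_{n,i+2}}{\sqrt{m_{n+1}}}\qquad(i=1,2).$$
Let $Z_n$ be the space of vectors supported in $I_n$ and orthogonal to $c_{n,0},c_{n,1},c_{n,2}$. Set
$$V_n=\operatorname{span}\{v_{n,1},v_{n,2}\},\qquad H_n=V_n\oplus\mathbb Rc_{n,0},$$
$$F_n=\big(Z_n\oplus\operatorname{span}\{c_{n+1,1},c_{n+1,2}\}\big)\ominus V_{n+1}.$$
Then $\dim F_n=m_n-3$, and $\ell^2$ is the orthogonal sum of all $H_n$ and $F_n$. Writing $\Pi$ for orthogonal projections, we have
$$h^{W,k}\in F_n,\qquad\Pi_{F_n}f^{W,i}=f^{W,i}-m_{n+1}^{-1/2}v_{n+1,i}.\tag{3.1}$$

We now choose the block lengths together with corresponding subspaces of $X$. Let $(x_n)$ be dense in $X$. Start with $m_1\ge400/\varepsilon^2$, $\eta_1=1$, a plane $\hat V_1\subset X_1$, and a three-dimensional space $\hat H_1\supset\hat V_1$. Suppose that $m_n$ and
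$$S=\hat H_1\oplus\dots\oplus\hat H_n\oplus\hat F_1\oplus\dots\oplus\hat F_{n-1}$$
have been chosen. We continue in three steps.

1. Choose a plane $\hat V_{n+1}\subset X_1$ orthogonal to $S+K^*KS$. Extend it to a three-dimensional space $\hat H_{n+1}\perp S$ with $x_n\in S\oplus\hat H_{n+1}$. Let $\mu_{n+1}\in(0,1]$ be the minimum of $\|Kx\|^2$ over the unit vectors of $\hat V_{n+1}$, and put
$$L_{n+1}=\frac{36M_n}{\mu_{n+1}\Delta_n}.$$

2. Choose $m_{n+1}\ge\max\{4m_n,(2^{n+1}L_{n+1})^{n+1}\}$ so large that $\eta_{n+1}=L_{n+1}/\sqrt{m_{n+1}}$ satisfies
$$\eta_{n+1}\le\varepsilon2^{-n},\qquad\eta_{n+1}\|x\|_{X_1}\le2^{-n}\|x\|\quad(x\in\hat V_{n+1}).$$

3. Choose a space $\hat F_n\perp S\oplus\hat H_{n+1}$ of dimension $m_n-3$ on which $K$ has norm at most
$$\kappa_n=\frac1{m_{n+1}\Gamma_n^2}.$$

The last step is possible because the spectral subspace of $K^*K$ for $[0,\kappa_n^2]$ is infinite dimensional. Otherwise the injective operator $K$ would be bounded below and would have closed range.

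The chosen spaces are mutually orthogonal and span a dense subspace of $X$. Let $U$ be a unitary map that takes $V_n,H_n,F_n$ onto $\hat V_n,\hat H_n,\hat F_n$. Then
$$AV_{n+1}\perp AH_l\ \ (l\le n),\qquad AV_{n+1}\perp AF_l\ \ (l<n),\qquad\|A|_{F_n}\|\le\kappa_n.\tag{3.2}$$
The solutions are
$$u^\gamma=\sum_{n\ge1}\eta_n\,(\cos\gamma_n\;v_{n,1}+\sin\gamma_n\;v_{n,2}).\tag{3.3}$$

### 3.2. The last crowded block

We call $I_n$ *crowded* for $u$ if $|u_k|\ge1/m_n$ for at least six indices $k\in I_n$.

**Lemma 3.2.** *If $\|u\|\le M$ with $M\ge1$, and $I_n$ is not crowded for $u$, then $\|\Pi_{H_n}u\|\le10M/\sqrt{m_n}$.*

*Proof.* We have $\sum_{k\in I_n}|u_k|\le\sqrt5M+1$. Hence $|\langle u,c_{n,i}\rangle|\le(\sqrt{10}+\sqrt2)M/\sqrt{m_n}$. Passing from $c_{n,i}$ to $v_{n,i}$ adds at most $M/\sqrt{m_n}$. Finally, $\sqrt3\,(\sqrt{10}+\sqrt2+1)<10$. ∎

**Lemma 3.3.** *Let $\phi\in\mathcal C_1$ and $n\ge1$. There is a set $\Sigma_n\subset\mathbb R^2$ of at most $\nu_n$ vectors, independent of $y$ and $\alpha$, with the following property. Let $\|y\|\le3$, and let $u$ be a minimizer of $T_\alpha$ with $\|u\|\le M_n$ whose last crowded block is $I_n$. Then the vector $b=(\langle y,Av_{n+1,i}\rangle)_{i=1,2}$ satisfies*
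$$\operatorname{dist}(b,\mathbb Rz)\le\frac{36M_n}{\sqrt{m_{n+1}}}\quad\text{for some }z\in\Sigma_n.\tag{3.4}$$
*If $\phi\in\mathcal C_q$ with $q<1$ and $(1-q)m_{n+1}\ge M_n$, then the estimate holds with $z=0$, and $u$ need only be a local minimizer.*

*Proof.* Write $M=M_n$, $m=m_{n+1}$, $\rho=y-Au$ and $g=A^*\rho$. Then $\|\rho\|\le2M$. Let $W\subset I_n$ consist of six indices with $|u_k|\ge1/m_n$. For $k\in W$ and $|t|\le|u_k|$, define
$$D_k(t)=g_kt-\alpha\big[\phi_k(|u_k+t|)-\phi_k(|u_k|)\big].$$

*Step 1: the penalty is almost affine.* If $s$ is any supergradient of $\phi_k$ at $|u_k|$, then
$$T_\alpha(u+te_k)-T_\alpha(u)\le(\alpha s\operatorname{sgn}u_k-g_k)\,t+\tfrac12t^2 .$$
Local minimality gives
$$g_k=\alpha s\operatorname{sgn}u_k,\tag{3.5}$$
and therefore $D_k\ge0$. For $h=h^{W,k}$ and $|t|\le\tau_n$, we have $|th_j|\le|u_j|$ on $W$ and
$$T_\alpha(u+th)-T_\alpha(u)=\tfrac12t^2\|Ah\|^2-\sum_{j\in W}D_j(th_j).$$
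By (3.1) and (3.2), it follows that
$$0\le D_k(t)\le\tfrac12t^2\kappa_n^2\Gamma_n^2=\frac{\kappa_nt^2}{2m}.\tag{3.6}$$
This holds for $|t|\le\tau_n$ at a global minimizer, and for small $|t|$ at a local one.

*Step 2: the slopes are close to a finite list.* Let $u$ be a global minimizer. Take $a_k\in\tau_n\mathbb Z$ with $a_k\le u_k<a_k+\tau_n$, and put
$$\sigma_k=\frac{\phi_k(|a_k+\tau_n|)-\phi_k(|a_k|)}{\tau_n}.$$
Then $\tau_n(g_k-\alpha\sigma_k)=D_k(a_k+\tau_n-u_k)-D_k(a_k-u_k)$. So (3.6) yields
$$|g_k-\alpha\sigma_k|\le\kappa_n\qquad(k\in W).\tag{3.7}$$
Define $z_i=\sum_{k\in W}\sigma_kf^{W,i}_k$ for $i=1,2$. Given $\phi$, the vector $z$ is determined by $W$ and $(a_k)_{k\in W}$. It thus belongs to a fixed set $\Sigma_n$ of at most $\nu_n$ vectors.

Now let $q<1$, and let $u$ be a local minimizer. We use the second order condition, as is done for $\ell^p$ penalties in [4]. Put $x=|u_k|$, and let $\lambda\ge0$ be a supergradient of $\psi_k$ at $x^q$. Then
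$$\phi_k(x')\le\phi_k(x)+\lambda\big((x')^q-x^q\big)\qquad(x'\ge0).$$
In particular, $\lambda qx^{q-1}$ is a supergradient of $\phi_k$ at $x$, and (3.5) gives $|g_k|=\alpha\lambda qx^{q-1}$. Taylor expansion of the power shows that
$$\liminf_{t\to0}\frac{2D_k(t)}{t^2}\ge\alpha\lambda q(1-q)x^{q-2}=\frac{(1-q)|g_k|}{x}.$$
By (3.6), $|g_k|\le\kappa_nM/((1-q)m)\le\kappa_n$. So (3.7) holds with $\sigma_k=0$, which gives $z=0$.

*Step 3: the slopes determine the residual.* From (3.1), (3.2) and (3.7) we get
$$\big|\langle g,f^{W,i}\rangle-m^{-1/2}\langle\rho,Av_{n+1,i}\rangle\big|\le2M\kappa_n\Gamma_n\le\frac{2M}m,$$
$$\big|\langle g,f^{W,i}\rangle-\alpha z_i\big|\le\sqrt6\,\kappa_n\Gamma_n\le\frac Mm .$$
Hence
$$\big|\langle\rho,Av_{n+1,i}\rangle-\alpha\sqrt m\,z_i\big|\le\frac{3M}{\sqrt m}.$$
No block after $I_n$ is crowded. Decomposing $u$ along the spaces $H_l$ and $F_l$, we obtain from (3.2), Lemma 3.2 and $m_{l+1}\ge4m_l$ that
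$$|\langle Au,Av_{n+1,i}\rangle|\le\sum_{l>n}\frac{10M}{\sqrt{m_l}}+\sum_{l\ge n}\kappa_lM\le\frac{22M}{\sqrt m}.$$
Thus $|b_i-\alpha\sqrt m\,z_i|\le25M/\sqrt m$ for $i=1,2$. Since $25\sqrt2<36$, this proves (3.4). ∎

### 3.3. Divergence

*Proof of Theorem 3.1.* (i) Compactness and the bounds in $\ell^2$ and $X_1$ follow from the choice of $\eta_n$. For $1<r\le2$ and $n\ge2$, Hölder's inequality bounds the $\ell^r$ norm of the $n$-th term of (3.3) by
$$2\eta_nm_n^{1/r-1/2}=2L_nm_n^{1/r-1}.$$
This is at most $2^{1-n}$ once $n\ge r/(r-1)$.

For the other parts, fix $\phi$ and $\xi$, and let $y=Au^\gamma+\xi$. Then $\|y\|\le3$. The spaces $AV_l$ are mutually orthogonal, so the vector $b$ of Lemma 3.3 equals
$$b=\eta_{n+1}B\,(\cos\gamma_{n+1},\sin\gamma_{n+1})^T+b^\xi .$$
Here $b^\xi$ does not depend on $\gamma$. The matrix $B$ is the Gram matrix of $Av_{n+1,1}$ and $Av_{n+1,2}$, and its smallest eigenvalue is $\mu_{n+1}$.

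Let $E_n$ be the set of all $\gamma$ for which (3.4) holds. If $\gamma\in E_n$, then the point $(\cos\gamma_{n+1},\sin\gamma_{n+1})$ lies within distance
$$\frac{36M_n}{\mu_{n+1}\eta_{n+1}\sqrt{m_{n+1}}}=\Delta_n\tag{3.8}$$
of one of at most $\nu_n$ fixed affine lines. A strip of half-width $\Delta\le1$ contains at most the fraction $\frac1\pi\arccos(1-2\Delta)\le\sqrt\Delta$ of the unit circle. Therefore
$$\mathbb P(E_n)\le\nu_n\sqrt{\Delta_n}=\varepsilon2^{-n}.$$

(iii) Let $u$ be a sparse minimizer with $\|u-u^\gamma\|<1-\varepsilon$. Then $\|u\|\le2$ and $\|\Pi_{H_1}u\|>\varepsilon\ge20/\sqrt{m_1}$. By Lemma 3.2, $I_1$ is crowded. Since $u$ is sparse, it has a last crowded block $I_n$, and Lemma 3.3 gives $\gamma\in E_n$. The union of the sets $E_n$ has probability at most $\varepsilon$.

(ii) Take $\xi=0$. By the Borel–Cantelli lemma, almost every $\gamma$ lies in only finitely many $E_n$. Fix such a $\gamma$. Suppose that sparse minimizers $u^j$ converge weakly to $u^\gamma$, and let $M\ge1$ bound their norms. Choose $l\ge2$ such that $M_{l-1}\ge M$ and $\gamma\notin E_n$ for all $n\ge l$. Then
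$$\|\Pi_{H_l}u^j\|\to\eta_l\ge\frac{36M}{\sqrt{m_l}}.$$
So $I_l$ is crowded for $u^j$ when $j$ is large. The last crowded block of such a $u^j$ has an index $n\ge l$. Lemma 3.3 gives $\gamma\in E_n$, a contradiction. The statement on norms follows from Lemma 2.3(b).

(iv) Repeat this argument for an arbitrary $\gamma$. Now choose $l$ such that $M_{l-1}\ge M$ and $(1-q)m_{n+1}\ge M_n$ for all $n\ge l$. Whatever the penalty belonging to $u^j$, the estimate (3.4) holds with $z=0$. By (3.8), a unit vector then has norm at most $\Delta_n<1$, which is impossible. ∎

**Remark 1.** Part (iii) limits the learning of penalties proposed in [7]. Suppose that a concave penalty is computed from training data, and that the training data and the noise are independent of the solution to be reconstructed. Conditioning on them shows that (iii) still applies. The amount of training data is irrelevant, and $\alpha$ may be chosen with knowledge of the solution.

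**Remark 2.** The statement of [7, Proposition 2.6] asks only for solvability of the equation. Part (ii) shows that this must be read as solvability with finite penalty. Moreover, no choice of a concave penalty extends that result from $\ell^1$ to $\bigcap_{r>1}\ell^r$.

**Remark 3.** Exactly sparse solutions are affected as well. For $\delta>0$, choose $N$ such that $\|u^\gamma-P_Nu^\gamma\|\le\delta$ for all $\gamma$. Then $Au^\gamma$ are data with noise level $\delta$ for the sparse solution $P_Nu^\gamma$. By (iii), the worst case error of sparse minimizers on the set of all truncations $P_Nu^\gamma$ is at least $1-\varepsilon-\delta$. This holds for every concave penalty, even one that depends on $\delta$. The set of truncations is relatively compact, so quadratic Tikhonov regularization converges uniformly on it.

**Remark 4.** Let $J$ be a finite index set, and take $\phi_k=0$ on $J$ and $\phi_k(t)=t^q$ elsewhere, with $q<1$. The least squares solution supported in $J$ is then a local minimizer. Part (iv) thus extends Seidman's phenomenon [18] to all choices of finite index sets at once.

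## 4. Penalties of subquadratic growth

For $1\le q<2$, the penalty $\|u\|_q^q$ recovers every $u^\dagger\in\ell^q$ for every injective $A$ [5, 9]. We show that, for some operators, no penalty with the growth (2.1) recovers a larger space $\ell^r$. Neither concavity nor convexity is assumed. In particular, the result covers Examples (5) and (6) of [7, Section 2] when $\sup_kp_k<1$.

**Theorem 4.1.** *Let $1\le q<2$. There is a compact injective operator $A$ on $\ell^2$ with the following property. For every flexible penalty satisfying (2.1), there is $u^\dagger\in\bigcap_{r>q}\ell^r$ that is avoided by the sparse minimizers for $y=Au^\dagger$ and all $\alpha>0$. If $\inf_k\phi_k(1)>0$, then it is avoided by all minimizers, sparse or not.*

*Proof.* We index the coordinates by the nodes of a rooted tree. The root has level $1$. A node $k$ of level $n$ has a set $C(k)$ of
$$m_n=\big\lceil(n^42^n)^{2q/(2-q)}\big\rceil$$
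children. Thus
$$n^4\le2^{-n}m_n^{1/q-1/2}\le2n^4,\qquad\sqrt{m_n}\ge n^42^n.\tag{4.1}$$
Put $\theta_n=n^{-2}2^{-n}$ and $S_k(u)=m_n^{-1/2}\sum_{i\in C(k)}u_i$. Define $A=(A_1,A_2):\ell^2\to\ell^2\times\ell^2$ by
$$(A_1u)_k=2^{-n}\big(\theta_nu_k+S_k(u)\big),\qquad(A_2u)_k=8^{-n}u_k .$$
Since $\sum_kS_k(u)^2\le\|u\|^2$, the rows of level greater than $n$ form an operator of norm at most $2^{1-n}$. Hence $A$ is compact. It is injective because $A_2$ is.

Given $\phi$, let $k_1$ be the root, and let $k_{n+1}$ minimize $\phi_i(n)$ over $i\in C(k_n)$. Let $u^\dagger$ equal $2^{-n}m_n^{-1/2}$ on $C(k_n)$ for every $n$, and zero elsewhere. Then $\|u^\dagger\|\le1$ and $S_{k_n}(u^\dagger)=2^{-n}$. The restriction of $u^\dagger$ to $C(k_n)$ has $\ell^r$ norm at most $2n^4m_n^{1/r-1/q}$. This is summable for $r>q$.

In what follows, all implied constants are absolute. We claim that there is $n_0$ such that, for $n\ge n_0$ and every minimizer $u$ with $\|u\|\le n$,
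$$S_{k_n}(u)\ge2^{-n-1}\quad\Longrightarrow\quad S_{k_{n+1}}(u)\ge2^{-n-2}\ \text{ and }\ \alpha\phi_{k_{n+1}}(n)=O(16^{-n}n^{-3q}).\tag{4.2}$$

Write $k=k_n$ and $j=k_{n+1}$, and let $D$ be the set of proper descendants of $k$. Coordinates in $D$ enter only row $k$ of $A_1$ and the rows of $A_1$ and $A_2$ indexed by $D$. Call this set of rows $\mathcal R$.

Compare $u$ with the vector obtained by setting its entries in $D$ to zero. The residual of that vector in row $k$ of $A_1$ is
$$2^{-n}\big(\theta_n(u_k-u_k^\dagger)-2^{-n}\big)=O(4^{-n}).$$
In the rows indexed by $D$, its residual has norm at most $2^{1-n}\|u^\dagger|_D\|=O(4^{-n})$. Minimality therefore gives
$$\big\|A(u-u^\dagger)|_{\mathcal R}\big\|^2+\alpha\sum_{i\in D}\phi_i(|u_i|)=O(16^{-n}).\tag{4.3}$$
By Hölder's inequality and (4.1),
$$\sum_{i\in C(k)}|u_i|^q\ge\big(m_n^{1/q-1/2}S_k(u)\big)^q\ge(n^4/2)^q .$$
By (2.1) and the choice of $j$, we have $\phi_i(|u_i|)\ge(|u_i|/n)^q\phi_j(n)$ for $i\in C(k)$. Together with (4.3), this proves the second assertion of (4.2).

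Next write the residual of $u$ in row $j$ of $A_1$ as $2^{-n-1}d$, where
$$d=\theta_{n+1}(u_j-u^\dagger_j)+S_j(u)-2^{-n-1}.$$
By (4.3), $d=O(2^{-n})$. Adding $t=-d/\theta_{n+1}=O(n^2)$ to $u_j$ removes this residual. It has three other effects.

- The residual in row $k$ of $A_1$ is $O(4^{-n})$ and changes by $2^{-n}t/\sqrt{m_n}=O(4^{-n}n^{-2})$. Its square grows by $O(16^{-n}n^{-2})$.
- The squared residual in row $j$ of $A_2$ grows by $O(64^{-n}n^4)$.
- The penalty term grows by at most $(1+|t|/n)^q\,\alpha\phi_j(n)=O(16^{-n}n^{-2q})$.

Minimality yields $4^{-n-1}d^2=O(16^{-n}n^{-2})$, that is, $d=O(2^{-n}/n)$. Hence $S_j(u)=2^{-n-1}(1+O(1/n))$, which completes the proof of (4.2).

Now suppose that a sequence of minimizers converges weakly to $u^\dagger$. Fix $n\ge n_0$ that bounds their norms. Some member $u$ of the sequence satisfies $S_{k_n}(u)\ge2^{-n-1}$. By induction, the conclusion of (4.2) holds for this $u$ at all later levels. So $u$ is not sparse, and $\phi_{k_l}(1)\to0$ as $l\to\infty$. Both statements of the theorem follow. ∎

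## 5. Convergent penalties adapted to the operator

We now show that the restrictions $q<1$ in Theorem 3.1(iv) and $q<2$ in Theorem 4.1 cannot be relaxed. Throughout, $A:\ell^2\to Y$ is an arbitrary bounded injective operator, not necessarily compact. We identify $\mathbb R^N$ with the range of $P_N$.

### 5.1. Finite dimensional approximations

**Lemma 5.1.** *For every $N\ge0$ there are $N'>N$ and numbers $d_k>0$, $N<k\le N'$, with the following property. For every $u^\dagger\in\ell^2$, the minimizer $\tilde u$ of*
$$\|A(u-u^\dagger)\|^2+\sum_{N<k\le N'}d_ku_k^2$$
*over $\mathbb R^{N'}$ satisfies $\|\tilde u-u^\dagger\|\le4\|(I-P_N)u^\dagger\|$.*

*Proof.* Write $P=P_N$, $P^\perp=I-P$ and $Q=A^*A$. There is $\lambda>0$ such that
$$\|Px\|^2\le\lambda^{-1}\|Ax\|^2+\|P^\perp x\|^2\qquad(x\in\ell^2).\tag{5.1}$$
Otherwise there would be a bounded sequence with $\|Px^j\|=1$ and $Ax^j\to0$. A weak cluster point of it would contradict injectivity.

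Next we use the construction of quasicentral approximate units from Arveson [1]. The commutators $P_MQ-QP_M$ have finite rank, are uniformly bounded, and tend to zero in the weak operator topology. They therefore tend to zero weakly in the Banach space of compact operators, whose dual is the trace class. By Mazur's lemma, some finite convex combination $\chi$ of projections $P_M$ with $M>N$ satisfies
$$\|\chi Q-Q\chi\|\le\lambda/4 .$$
The operator $\chi$ is diagonal. For some $N'>N$, its entries $\chi_k$ equal $1$ for $k\le N$, lie in $(0,1]$ for $k\le N'$, and vanish for $k>N'$. Put $d_k=\lambda/\chi_k^2$.

With $x=\tilde u-u^\dagger$, the normal equations give
$$\chi^2Qx+\lambda P^\perp(x+u^\dagger)=0 .$$
Taking the inner product with $x$ and using the commutator bound, we obtain
$$E:=\lambda^{-1}\|A\chi x\|^2+\|P^\perp x\|^2\le\tfrac14\|x\|^2+\|P^\perp u^\dagger\|\,\|x\|.$$
Applying (5.1) to $\chi x$ gives $\|Px\|^2\le E$. Hence $\|x\|^2\le2E$, and so $\|x\|\le4\|P^\perp u^\dagger\|$. ∎

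**Lemma 5.2.** *For all integers $N,n\ge1$ there are $R,\beta>0$ with the following property. Let $f_1,\dots,f_N:[0,\infty)\to[0,\infty)$ be convex and vanish at zero. Let $\|y\|\le n$, and let $\tilde u$ minimize*
$$G(u)=\tfrac12\|Au-y\|^2+\sum_{k\le N}f_k(|u_k|)$$
*over $\mathbb R^N$. Suppose that $\|y^\delta-y\|\le\beta$ and*
$$|\alpha\phi_k-f_k|\le\beta\ \text{ on }[0,R]\quad(k\le N),\qquad\alpha\phi_k(t)\ge\frac{\min\{t^2,1\}}\beta\quad(k>N).\tag{5.2}$$
*Then every minimizer $u$ of $T_\alpha$ with data $y^\delta$ satisfies $\|u-\tilde u\|\le1/n$.*

*Proof.* Let $s>0$ be the smallest singular value of $A$ on $\mathbb R^N$. Put $R=(2n+2+\|A\|)/s$, and let $\beta\le(n+1)^{-2}$. From $T_\alpha(u)\le T_\alpha(0)\le(n+1)^2/2$ and (5.2) we get
$$\|Au\|\le2n+2,\qquad\|u-P_Nu\|\le(n+1)\sqrt\beta\le1 .$$
Similarly, $\|A\tilde u\|\le2n$. Thus $P_Nu$ and $\tilde u$ have norm at most $R$. With a constant $C$ depending only on $A$, $N$ and $n$, it follows that
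$$G(P_Nu)\le T_\alpha(u)+C\sqrt\beta\le T_\alpha(\tilde u)+C\sqrt\beta\le G(\tilde u)+2C\sqrt\beta .$$
Strong convexity of $G$ gives $s^2\|P_Nu-\tilde u\|^2\le4C\sqrt\beta$. Every sufficiently small $\beta$ therefore works. ∎

### 5.2. Convergence properties

Part (a) below uses a weighted version of the elastic net; see [11] for the unweighted one.

**Theorem 5.3.** *Let $A:\ell^2\to Y$ be bounded and injective. In each of the following cases, minimizers exist and are sparse, and there is an a priori rule $\alpha(\delta)\to0$ such that*
$$\sup\big\{\|u-u^\dagger\|:\ u\text{ minimizes }T_{\alpha(\delta)}\text{ with data }y^\delta,\ \|y^\delta-Au^\dagger\|\le\delta\big\}\to0\quad\text{as }\delta\to0 .$$

(a) *Let $0<p\le1$. The penalty is $\phi_k(t)=t^p+w_kt^2$ with suitable weights $w_k\ge1$. The weights and the rule depend only on $A$ and $p$, and convergence holds for every $u^\dagger\in\ell^2$.*

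(b) *Let $u^\dagger\in\ell^2$ be given. The penalty is $\phi_k(t)=w_kt^{p_k}$ with suitable $w_k\ge1$ and $\frac12\le p_k<1$. The weights, the exponents and the rule depend on $A$ and $u^\dagger$.*

*Proof.* Both kinds of penalty have bounded sublevel sets in $\ell^2$ and are weakly lower semicontinuous. So minimizers exist, and they are sparse by Lemma 2.3(a).

Starting from $N_0=0$, apply Lemma 5.1 repeatedly. This gives $N_0<N_1<\dots$, numbers $d_k$ on the blocks $J_n=(N_{n-1},N_n]$, and minimizers $\tilde u^n\in\mathbb R^{N_n}$ with $\tilde u^n\to u^\dagger$. Let $R_n,\beta_n$ be given by Lemma 5.2 for $N_n$ and $n$. We may assume that $\beta_n$ decreases strictly to zero. At stage $n$, we will apply that lemma with $y=Au^\dagger$ and with $f_k=0$ for $k\le N_{n-1}$.

(a) For $k\in J_n$, let $f_k(t)=d_kt^2/2$ and $w_k=d_k/(2\alpha_n)$. Choose the numbers $\alpha_n\in(0,1/n]$ successively, each so small that
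$$\alpha_n\phi_k(R_n)\le\beta_n\quad(k\le N_{n-1}),\qquad w_k\ge1\ \text{ and }\ \alpha_lw_k\ge\beta_l^{-1}\quad(k\in J_n,\ l<n),\tag{5.3}$$
and also $\alpha_nR_n^p\le\beta_n$. This is possible because the functions $\phi_k$ with $k\le N_{n-1}$ are already fixed when $\alpha_n$ is chosen.

(b) For $k\in J_n$, let $c_k=d_k|\tilde u^n_k|$ if $\tilde u^n_k\ne0$, and $c_k=1$ otherwise. The normal equations for $\tilde u^n$ show that it also minimizes $G$ with $f_k(t)=c_kt$ on $J_n$. Choose $p_k\in[\frac12,1)$ such that $c_k|t^{p_k}-t|\le\beta_n$ on $[0,R_n]$. Put $w_k=c_k/\alpha_n$, and choose $\alpha_n\in(0,1/n]$ successively so that (5.3) holds.

In both cases, (5.2) holds at every stage $n$ with $\alpha=\alpha_n$. Set $\alpha(\delta)=\alpha_n$ for $\beta_{n+1}<\delta\le\beta_n$. Once $n\ge\|Au^\dagger\|$, Lemmas 5.1 and 5.2 bound the error by
$$\frac1n+4\|(I-P_{N_{n-1}})u^\dagger\|,$$
which tends to zero. ∎

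**Remark 5.** The penalty in (a) belongs to $\mathcal C_2$, and the one in (b) belongs to $\mathcal C_1$. Part (b) is not a practical method, since it uses the solution. It shows that the exceptional set in Theorem 3.1(ii) cannot be removed. It also separates variable exponents from fixed ones. Every $u^\gamma$ is recovered by some weighted penalty with exponents $p_k<1$. By Theorem 3.1(iv) and Lemma 2.3(a), no such penalty with $\sup_kp_k<1$ and $\inf_kw_k>0$ recovers it, even through local minimizers.

## 6. Conclusions

Adapting a concave penalty to the operator cannot replace a link condition. Every injective ill-posed linear problem has a basis in which the sparse minimizers of each concave flexible penalty fail on typical solutions from a smooth, compressible family. Within the scale $\mathcal C_q$, recovery of one prescribed solution is always possible exactly for $q\ge1$. Recovery of all of $\ell^2$ by sparse minimizers is always possible exactly for $q\ge2$.

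The bad bases are built from the operator, and we make no claim about a particular wavelet or pixel basis. The weights in Theorem 5.3 may grow very fast, and no convergence rate is asserted. We also leave open whether, for $q<1$, a penalty in $\mathcal C_q$ adapted to the operator can always recover some space $\ell^r$ with $q<r\le1$.
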